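# Convexity of the Output Space Decides the Rate of Metric-Space valued Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which output spaces nonparametric regression is as easy as in Euclidean space. For finite-dimensional geodesic output spaces without boundary, only two minimax exponents occur for the excess risk of the squared loss and its smooth robust variants. With $\beta$-Hölder conditional laws and $m$-dimensional input, the exponent is $2\beta/(2\beta+m)$ if the distance of the output space is convex, and $\beta/(2\beta+m)$ otherwise. The kernel estimator attains both. The proof rests on a converse of Cartan's theorem on the center of mass, which we establish for metric spaces and all strictly increasing convex losses of subexponential growth. In particular, a complete Riemannian manifold has unique Fréchet means if and only if every triple of points has a unique centroid, and if and only if it is simply connected and has no focal points.

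## 1 Introduction

Regression with output in a manifold or a metric space is usually done by minimizing a locally weighted sum of losses [1, 2, 3]. Hein [1] introduced a family of such estimators with losses $\Gamma(d(y,q))$. For compact manifolds he proved consistency and, for sample size $l$, the rate $(\log l/l)^{1/(2+m)}$ for the excess risk. As the bandwidth condition is the classical one, he concluded that manifold-valued output is no more difficult than multivariate output. For the squared loss, however, his rate is only the square root of the Euclidean one.

Later work obtains Euclidean rates by assuming a unique minimizer with quadratic growth of the risk, or curvature conditions which imply this, see [3, 4] and most recently [5, 6]. Uniqueness holds under nonpositive curvature [7, 8] and for data in a small ball [9, 10, 11]. The density of measures with unique and with non-unique means is studied in [12], and non-uniqueness is known to obstruct estimation [13, 14, 15]. These results do not tell us which spaces are free of the obstruction. To our knowledge this was open even for Riemannian surfaces.

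In this paper we answer the question for all proper geodesic spaces without boundary, with no assumption of smoothness or curvature. The deciding property is convexity of the distance in the sense of Takahashi [16], and it does not depend on the loss. That convexity helps is classical. Our contribution is that it is necessary, that three equally weighted points already detect its failure, and that its failure always halves the minimax exponent. For Riemannian manifolds the dividing line is the absence of focal points, which lies strictly between nonpositive curvature and the absence of conjugate points. We conclude with examples showing that the assumptions on the boundary and on the growth of the loss cannot be dropped.

## 2 Bayes optimal predictions, loss functions and output spaces

Let $(X_i,Y_i)_{i=1}^l$ be an i.i.d. sample from a measure P on a product $M\times N$ of separable metric spaces. We write $d$ for the metric of $N$ and $\mu_x$ for the law of $Y$ given $X=x$. The risk of $\phi:M\to N$ is $R_\Gamma(\phi)=\mathbb E\,\Gamma(d(Y,\phi(X)))$.

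**Definition 1** *A loss $\Gamma:\mathbb R_+\to\mathbb R_+$ is **admissible** if it is convex and strictly increasing, $\Gamma(0)=0$, and $\liminf_{x\to\infty}x^{-1}\log\Gamma(x)=0$. It is **smooth** if in addition $\Gamma\in C^2$, $\Gamma'(0)=0$ and $\Gamma''>0$ on $[0,\infty)$.*

The $(\alpha,s)$-bounded losses of [1] grow at most polynomially. All strictly increasing ones are therefore admissible, including the $L_p$-losses and the Huber loss, but not the $\varepsilon$-insensitive loss. The losses $x^2$, $\sqrt{1+x^2}-1$ and $\log\cosh x$ are smooth. In general $\Gamma'$ denotes the right derivative.

For a probability measure $\mu$ on $N$ let

$$F_\mu(q)=\int_N\Gamma(d(q,y))\,d\mu(y),\qquad V(\mu)=\min_N F_\mu,\qquad Q(\mu)=\arg\min_N F_\mu .$$

A mapping $\phi^*$ is Bayes optimal if $\phi^*(x)\in Q(\mu_x)$. All selections of minimizers are taken to be measurable, and geodesics are always distance minimizing.

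**Assumptions (A1):**

1. $N$ is a geodesic space with more than one point, and it is proper, that is, closed balls are compact.
2. $N$ has *no boundary*: for every compact $K\subset N$ and $v\in K$, the natural map $H_*(N,N\setminus K)\to H_*(N,N\setminus\{v\})$ in homology mod 2 is not zero.

Every topological manifold without boundary satisfies the second condition [17, Lemma 3.27]. So does every $n$-dimensional locally finite simplicial complex which is covered by locally finite $n$-cycles mod 2. Thus A1 includes connected complete Riemannian, reversible Finsler and sub-Riemannian manifolds, as well as locally finite Euclidean buildings.

If $F_\mu\not\equiv\infty$, then $Q(\mu)$ is nonempty and compact, because $F_\mu$ is lower semicontinuous and tends to infinity. If $\mu$ is supported in the closed ball $B(o,\rho)$, comparison with $o$ gives $Q(\mu)\subset B(o,2\rho)$.

For the excess risk, several minimizers are harmless as long as they incur the same losses. This leads to the first notion below.

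**Definition 2** *A **$\Gamma$-tie** is a finitely supported probability measure $\mu$ which has minimizers $p_1,p_2\in Q(\mu)$ and an atom $y$ with $d(p_1,y)\ne d(p_2,y)$.*

**Definition 3** *$N$ is **convex** if for all $p_1,p_2\in N$ there exists $z\in N$ with*

$$2\,d(z,y)\le d(p_1,y)+d(p_2,y)\qquad\text{for all }y\in N. \tag{1}$$

This is the midpoint form of the condition in [16]. Taking $y=p_1$ and $y=p_2$ shows that $z$ is a midpoint. If geodesics are unique, (1) says that every function $d(\cdot,y)$ is convex along geodesics.

## 3 A converse of Cartan's theorem

Our first result describes the spaces without ties. The proofs of the three theorems are collected in Section 6.

**Theorem 1** *Let A1 hold and let $\Gamma$ be admissible and strictly convex. Then $N$ has no $\Gamma$-tie if and only if $N$ is convex.*

Next we turn to uniqueness itself, now including the median and the Huber loss. We call $N$ *non-branching* if, whenever two geodesics share a nontrivial initial piece, one is an initial piece of the other. A Riemannian manifold has *no focal points* if $(|J|^2)'(t)>0$ for all $t>0$ and every nonzero Jacobi field $J$ with $J(0)=0$.

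**Theorem 2** *Let A1 hold, let $N$ be non-branching and let $\Gamma$ be admissible. The following are equivalent.*

- *(a) $N$ is convex.*
- *(b) For every $\mu$ with $F_\mu\not\equiv\infty$ the set $Q(\mu)$ is a single point, except that, if $\Gamma$ is not strictly convex, it may be a segment of a geodesic joining two points of $\operatorname{supp}\mu$.*
- *(c) For all $y_1,y_2,y_3\in N$, not necessarily distinct, $\sum_{i=1}^3d(\cdot,y_i)^2$ has a unique minimizer.*

*If $N$ is a Riemannian manifold, they are also equivalent to*

- *(d) $N$ is simply connected and has no focal points.*

*The implications (b)$\Rightarrow$(a) and (c)$\Rightarrow$(a) hold also for branching spaces.*

The exception in (b) is already needed for the median on the real line. The relation between focal points and convexity is classical, see e.g. [18]. The new statements are that (b) and (c) each force convexity. In particular, if all triangles of a manifold have unique centroids, then all distributions of finite risk have unique $L_p$-means for every $p>1$.

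## 4 Minimax rates and the kernel estimator

The estimator of [1] is

$$\phi_l(x)\in\arg\min_{q\in N}\sum_{i=1}^l\Gamma(d(q,Y_i))\,k\big(d_M(x,X_i)/h\big). \tag{2}$$

**Assumptions (A2):**

1. $\Gamma$ is smooth.
2. For each ball in $N$, the $\delta$-covering number is bounded by a polynomial in $1/\delta$.
3. The law $\mathrm P_X$ of $X$ is fixed. For all $x\in M$, one has $\mathrm P_X(B(x,r))\ge c_1r^m$ for $r\le1$ and $\mathrm P_X(B(x,r))\le c_2r^m$ for $r>0$.
4. The kernel satisfies $k_0\,1_{s\le r_1}\le k(s)\le k_1e^{-k_2s^2}$ with positive constants.

The third condition holds on a compact $m$-dimensional manifold if the density is bounded above and below.

Fix a closed ball $B=B(o,\rho)$ with $\rho>0$, and $0<\beta\le1$, $L>0$. We set $\phi_l(x)=o$ if all weights in (2) vanish. Let $H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and let $\mathcal P$ consist of all P such that every $\mu_x$ is supported in $B$ and

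$$H(\mu_x,\mu_{x'})\le L\,d_M(x,x')^\beta . \tag{3}$$

The minimax excess risk over all estimators is

$$\mathcal E_l=\inf_{\hat\phi}\ \sup_{\mathrm P\in\mathcal P}\ \mathbb E\,R_\Gamma(\hat\phi)-R_\Gamma(\phi^*).$$

Constants $c,C>0$ may depend on everything except $l$, $h$, $x$ and $\mathrm P\in\mathcal P$.

**Theorem 3** *Let A1 and A2 hold and let $l\ge2$.*

*(i) If $N$ is convex, then for every ball $B$,*

$$c\,l^{-\frac{2\beta}{2\beta+m}}\le\mathcal E_l\le C\,(\log l/l)^{\frac{2\beta}{2\beta+m}}.$$

*(ii) If $N$ is not convex, then for all sufficiently large $\rho$,*

$$c\,l^{-\frac{\beta}{2\beta+m}}\le\mathcal E_l\le C\,l^{-\frac{\beta}{2\beta+m}}.$$

*(iii) If $N$ is a Riemannian manifold, case (i) occurs exactly when $N$ is simply connected without focal points, and the logarithm can be removed. For Riemannian manifolds both rates remain valid if $H$ in (3) is replaced by the Wasserstein distance $W_1$.*

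*The estimator (2) attains the upper bounds at every $x\in M$, with $h=(\log l/l)^{1/(2\beta+m)}$ in (i) and $h=l^{-1/(2\beta+m)}$ in (ii) and (iii).*

No intermediate exponent occurs. The slow rate also persists in the setting with densities considered in [1].

**Corollary 1** *Let $M$ and $N$ be closed connected Riemannian manifolds of positive dimension, let $\mathrm P_X$ be uniform and let $\Gamma$ be smooth. There is a class of joint densities $p(x,y)$, uniformly bounded above and below and uniformly Lipschitz in $x$, on which the minimax excess risk is at least $c\,l^{-1/(2+m)}$.*

Thus the exponent in [1] is optimal on every closed output manifold, and it is half of the Euclidean exponent.

## 5 Examples and necessity of the assumptions

**Normed and Hadamard spaces:** These are convex. In the maximum norm on $\mathbb R^2$, the points $(\pm1,0)$ have a whole segment of Fréchet means, and still the fast exponent holds. For this reason Theorem 1 is stated in terms of ties.

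**Compact spaces:** A convex space satisfying A1 is unbounded, by Theorem 1 and Lemmas 1 and 3 below. Hence spheres, rotation groups and Grassmannians are not convex for any geodesic metric.

**Curvature of both signs:** Gulliver [19] constructed closed surfaces without focal points which contain regions of positive curvature. Their universal covers have the fast rate. He also constructed closed surfaces with Anosov geodesic flow which do have focal points. These have no conjugate points [20], so their universal covers are planes with empty cut locus. By Theorems 2 and 3, such a plane contains a triple with two centroids and has the slow rate. Since its midpoints are unique, triples cannot be replaced by pairs in Theorem 2.

**Teichmüller spaces:** The Teichmüller metric has unique geodesics, and in complex dimension at least two it has non-convex balls [21]. Hence some triple has more than one centroid.

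**Spaces with boundary:** A closed cap of radius between $\pi/4$ and $\pi/2$ in the unit sphere has unique Fréchet means [10, 11]. It is not convex, since it contains points at distance greater than $\pi/2$. So the second part of A1 cannot be omitted.

The growth condition on the loss cannot be omitted either.

**Proposition 1** *Let $N$ be the universal cover of a closed Anosov surface with focal points. For large $\kappa$ and $\Gamma(x)=\cosh(\kappa x)-1$, every finitely supported measure has a unique minimizer, although $N$ is not convex.*

**Proof:** For a unit tangent vector $\xi$, let $u(\xi)$ be the curvature of the horocycle with outer normal $\xi$. Circles with this outer normal have curvature at least $u(\xi)$. For Anosov flows, $u$ is continuous and $u(\xi)+u(-\xi)>0$ [22].

Let $q$ be a critical point of $F_\mu$, let $v,n$ be orthonormal at $q$, and put $a=\frac12(u(-n)-u(n))$. For $y\ne q$ let $\xi=\nabla d(\cdot,y)|_q$. Since $\Gamma''\ge\kappa\Gamma'$ and $\int\Gamma'(d(q,y))\,\xi\,d\mu=0$,

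$$\operatorname{Hess}F_\mu(v,v)\ge\kappa^2\mu(\{q\})+\int_{y\ne q}\Gamma'(d(q,y))\Big[\kappa\langle\xi,v\rangle^2+u(\xi)\langle\xi,n\rangle^2+a\langle\xi,n\rangle\Big]d\mu .$$

At $\xi=\pm n$ the bracket equals $\frac12(u(n)+u(-n))>0$. By compactness of the surface, it is positive for all $q,v,\xi$ once $\kappa$ is large. So all critical points of the smooth proper function $F_\mu$ are nondegenerate local minima. Their basins under the gradient flow partition the connected space $N$ into open sets, so there is only one. $\square$

## 6 Proofs

The proof of Theorem 1 has three steps. Without ties, every randomized prediction is dominated by a single point. Together with A1, this forces geodesics to extend indefinitely. We can then move the output far away, where an admissible loss is almost linear.

The first step is in the spirit of the Bunt–Motzkin theorem on Chebyshev sets. Its conclusion is the convexity of the superprediction set studied in [23].

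**Lemma 1** *Let $N$ be proper, let $\Gamma$ be admissible, and suppose there is no $\Gamma$-tie. Then all $p_1,\dots,p_r\in N$ have a **Jensen point** $z$, that is,*

$$\Gamma(d(z,y))\le\frac1r\sum_{j=1}^r\Gamma(d(p_j,y))\qquad\text{for all }y\in N .$$

**Proof:** Each $y$ confines $z$ to a compact ball, so it suffices to treat finitely many points $y_1,\dots,y_n$. Put

$$e_i(q)=\Gamma(d(q,y_i))-\frac1r\sum_j\Gamma(d(p_j,y_i)),\qquad U(w)=\min_q\sum_iw_ie_i(q),$$

where $w$ lies in the probability simplex. Averaging over $q=p_1,\dots,p_r$ gives $U\le0$. All minimizers lie in a fixed compact set, so $U$ is continuous.

If all $w_i>0$, the absence of ties means that the vector $(e_i(q))_i$ is the same for all minimizers $q$. Call it $e(w)$. By compactness it is continuous in $w$. Since

$$\langle e(w'),w'-w\rangle\le U(w')-U(w)\le\langle e(w),w'-w\rangle,$$

$U$ is differentiable on the open simplex with gradient $e(w)$.

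For $\eta>0$, the function $U(w)+\eta\sum_i\log w_i$ has an interior maximum. There $e_i(w)+\eta/w_i=\lambda$ for all $i$ and some $\lambda$. Multiplying by $w_i$ and summing gives $\lambda=U(w)+n\eta\le n\eta$. So a corresponding minimizer $q$ satisfies $e_i(q)\le n\eta$ for all $i$. Let $\eta\to0$ and take a limit point. $\square$

**Lemma 2** *Let A1 hold and let $Z=N$ or $Z=N\times N$. Let $\Phi:[0,1]\times Z\to Z$ be continuous with $\Phi_0=\mathrm{id}$, and let $v\in Z$. If $\bigcup_s\Phi_s^{-1}(v)$ is bounded, then $v\in\Phi_1(Z)$.*

**Proof:** Choose a compact $K$ containing this union, of product form if $Z=N\times N$. Then $\Phi$ is a homotopy of maps of pairs $(Z,Z\setminus K)\to(Z,Z\setminus\{v\})$. The map induced by $\Phi_0$ in homology is nonzero, by A1 and, for the product, the Künneth formula. A map which omits $v$ induces zero. $\square$

For CAT(0) homology manifolds the next lemma is known [24, II.5.12]. We have to do without unique geodesics, and use a selection argument of the kind found in [25].

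**Lemma 3** *Let A1 hold. Suppose that geodesics are unique, or that Jensen points exist for some admissible $\Gamma$. Then for all $q\ne y$ and $R>0$ there exists $y'$ with $d(y,y')=R$ and $d(q,y')=d(q,y)+R$.*

**Proof:** Fix $0<\delta<d(q,y)$. For $(s,u)\in(0,1]\times N$ define

$$C(s,u)=\big\{p:\ d(p,u)<s(R+\delta),\ \ d(p,q)<(d(u,q)-sR)_++\delta\big\}.$$

This set contains the point at distance $\min\{sR,d(u,q)\}$ from $u$ on any geodesic from $u$ to $q$. We claim that there is a continuous selection $\Phi_s(u)\in C(s,u)$.

If geodesics are unique, they depend continuously on their endpoints because $N$ is proper, and the point just described will do.

Suppose instead that Jensen points exist. We first show that any map $g$ from the vertices of a simplicial complex to $N$ extends continuously over the simplices, in such a way that each simplex is mapped into every ball containing the images of its vertices.

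Send the barycenter of each simplex $\sigma$ to a Jensen point $z_\sigma$ of the images of its vertices. Repeat this on the successive barycentric subdivisions. A Jensen point lies in every ball containing the points which define it. If $\sigma\subset\tau$, and $\tau$ has $r$ vertices whose images have diameter at most $D$, then two applications of the defining inequality give

$$\Gamma(d(z_\sigma,z_\tau))\le\frac1{r|\sigma|}\sum_{a\in\sigma}\sum_{b\in\tau}\Gamma\big(d(g(a),g(b))\big)\le\Big(1-\frac1r\Big)\Gamma(D).$$

Hence, within a fixed simplex, the vertex images of each cell of the $j$-th subdivision have diameter at most $D_j$, where $D_j\to0$. All later vertices in that cell are mapped within distance $D_j$ of each of these images. Two sufficiently close points lie in cells with a common vertex. So $g$ is uniformly continuous on the dense set of all vertices of the subdivisions, and it extends as required.

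A point of $C(s,u)$ also belongs to $C(s',u')$ for all nearby $(s',u')$. So there is a locally finite open cover $(O_a)$ of $(0,1]\times N$ with points $g(a)\in\bigcap_{(s,u)\in O_a}C(s,u)$. Extend $g$ over the nerve of this cover, and compose it with the map to the nerve given by a subordinate partition of unity. Since $C(s,u)$ is an intersection of two balls, the result is a continuous selection. This proves the claim.

Setting $\Phi_0=\mathrm{id}$ preserves continuity, and all preimages of $y$ lie in $B(y,R+\delta)$. By Lemma 2 there is $u$ with $y\in C(1,u)$. Thus $d(y,u)<R+\delta$ and $d(q,u)>d(q,y)+R-\delta$. Let $\delta\to0$ and take a limit point $y'$. $\square$

**Lemma 4** *Assume the conclusion of Lemma 3, and let $\Gamma$ be admissible. Suppose that*

$$2\Gamma(d(z,y))\le\Gamma(d(p_1,y))+\Gamma(d(p_2,y))+A\qquad\text{for all }y\in N,$$

*where $A=0$ or $\Gamma'$ is unbounded. Then (1) holds.*

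**Proof:** Let $y\ne z$ and $D>\max_id(p_i,y)$. Apply the hypothesis to a point $y'$ with $d(y,y')=R$ and $d(z,y')=d(z,y)+R$. Since $d(p_i,y')\le R+d(p_i,y)$, convexity of $\Gamma$ yields

$$2\,\Gamma'(R)\,d(z,y)\le\Gamma'(R+D)\big(d(p_1,y)+d(p_2,y)\big)+A .$$

We have $\liminf_{R\to\infty}\Gamma'(R+D)/\Gamma'(R)=1$, as otherwise $\Gamma'$ and $\Gamma$ would grow at least exponentially. Divide by $\Gamma'(R)$ and pass to the limit along a suitable sequence. $\square$

**Proof of Theorem 1** If there is no tie, Lemmas 1, 3 and 4 show that a Jensen point of $p_1,p_2$ satisfies (1).

Conversely, let $N$ be convex, let $p_1,p_2\in Q(\mu)$ and take $z$ as in (1). Then

$$\Gamma(d(z,y))\le\Gamma\Big(\frac{d(p_1,y)+d(p_2,y)}2\Big)\le\frac{\Gamma(d(p_1,y))+\Gamma(d(p_2,y))}2 . \tag{4}$$

Since $F_\mu(z)\ge V(\mu)$, both inequalities are equalities on $\operatorname{supp}\mu$. Strict convexity gives $d(p_1,y)=d(p_2,y)$ there. $\square$

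**Proof of Theorem 2**

*(c)$\Rightarrow$(a).* The centroids of $(a,a,b)$ are the points one third of the way along geodesics from $a$ to $b$. So the closed set of times at which two geodesics with the same endpoints agree has no gaps. Hence geodesics are unique and Lemma 3 applies. By uniqueness and properness, geodesics and centroids depend continuously on their data.

Fix $p_1\ne p_2$ with midpoint $z$, a point $y$, and $0<\tau<1$. Put $t=d(p_1,p_2)/2$ and $f=d(\cdot,y)^2$. Given $(y_1,y_2)$, let $q$ be the centroid of $(y_1,y_2,y)$. Let $\Phi_s(y_1,y_2)$ be the pair of points at the fraction $1-s(1-\tau)$ of the way from $q$ to $y_1$ and from $q$ to $y_2$. Then $\Phi_0=\mathrm{id}$.

Suppose $\Phi_s(y_1,y_2)=(p_1,p_2)$, and let $\Delta=\operatorname{diam}\{p_1,p_2,y\}$. If $q$ were farther than $\Delta$ from all of $p_1,p_2,y$, then $p_1$ would be strictly closer than $q$ to each of $y_1,y_2,y$, which is impossible. Thus $d(q,p_i)\le2\Delta$ and $d(q,y_i)\le2\Delta/\tau$.

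By Lemma 2 there are therefore $y_1,y_2$ with $\Phi_1(y_1,y_2)=(p_1,p_2)$. Writing $t_i=d(q,p_i)$, we have $d(q,y_i)=t_i/\tau$, and $p_i$ lies on the geodesic from $q$ to $y_i$. For every $p\in N$,

$$d(p,y_i)^2\le\frac{d(p,p_i)^2}{\tau}+\frac{d(p_i,y_i)^2}{1-\tau},$$

with equality at $p=q$. Comparing $q$ with $z$ thus gives $t_1^2+t_2^2\le2t^2+\tau f(z)$. As $t_1+t_2\ge2t$, it follows that $t_i\to t$ and $q\to z$ when $\tau\to0$.

Next compare $q$ with $p_1$. Using $d(p_1,y_1)=t_1/\tau-t_1$ and $d(p_1,y_2)\le t_2/\tau+t_1$, we get

$$\frac{f(q)-f(p_1)}{t_1}\le\frac{2(t_2-t_1)}\tau+2t_1 .$$

Add the same inequality with the indices exchanged. The terms with $1/\tau$ cancel, and $\tau\to0$ gives

$$2f(z)\le f(p_1)+f(p_2)+4t^2 .$$

The constant $4t^2$ does not depend on $y$, so Lemma 4 with $\Gamma(x)=x^2$ gives (1).

*(b)$\Rightarrow$(a).* For strictly convex $\Gamma$ this follows from Theorem 1. Otherwise $\Gamma$ is affine on some interval $[s-\delta,s+\delta]\subset(0,\infty)$. Every midpoint of two points minimizes the risk of the uniform measure on them. So by (b) midpoints, and hence geodesics, are unique, and Lemma 3 applies.

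By Lemma 4 it suffices to show that $f=\Gamma(d(\cdot,y))$ is convex along geodesics for every $y$. Convexity is local, and by Lemma 3 each geodesic of length at most $2\delta$ is the central part of a geodesic $\gamma:[-s,s]\to N$. Put $d_\pm=d(\cdot,\gamma(\pm s))$ and

$$G=\Gamma(d_-)+\Gamma(d_+),\qquad T=\frac{\Gamma(d_-)-\Gamma(d_+)}{2\Gamma'(s)} .$$

Since $d_-+d_+\ge2s$, the minimizers of $G$ form a segment $\gamma([-b,b])$ with $b\ge\delta$. On this segment $T(\gamma(t))=t$.

Suppose $f\circ\gamma$ is not convex on $[-b,b]$. Comparison with its convex envelope gives $a_0$ and $t_1<t_0<t_2$ such that $f(\gamma(t))+a_0t$ is minimal at $t_1$ and $t_2$, but not at $t_0$. Choose $I=[a_0-c,a_0+c]$ so small that $t_0$ does not minimize $f(\gamma(t))+at$ for any $a\in I$. At the left endpoint of $I$ all minimizers exceed $t_0$, and at the right endpoint all are below $t_0$.

For small $\epsilon>0$ and $a\in I$, the function $G+\epsilon(f+aT)$ is a positive multiple of some $F_\mu$, where $\mu$ has at most three atoms. Let $Q_{\epsilon,a}$ be its set of minimizers. As $\epsilon\to0$ and $a\to a'$, these sets accumulate only at minimizers of $f+a'T$ on $\gamma([-b,b])$.

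Hence for a fixed small $\epsilon$, the function $T-t_0$ has no zero on any $Q_{\epsilon,a}$ with $a\in I$. It is positive on this set at the left endpoint of $I$ and negative at the right endpoint. The two sets

$$I_\pm=\{a\in I:\ \pm(T-t_0)\ge0\text{ somewhere on }Q_{\epsilon,a}\}$$

are closed, nonempty and cover $I$, so they intersect. For $a\in I_+\cap I_-$ the set $Q_{\epsilon,a}$ is disconnected, contradicting (b).

*(a)$\Rightarrow$(b),(c).* By Theorem 1 for the squared loss and Lemmas 1 and 3, geodesics extend. Two geodesics with the same endpoints can be given a common extension, so by non-branching they coincide.

Let $p_1\neq p_2$ belong to $Q(\mu)$, let $z$ be their midpoint and let $y\in\operatorname{supp}\mu$. Equality holds in (4), hence also in (1), and so $y\neq z$. Choose $y'$ with $d(y,y')=1$ and $d(z,y')=d(z,y)+1$. Applying (1) to $y'$ forces $d(p_i,y')=d(p_i,y)+1$ for both $i$. So the geodesics from $y'$ to $p_1$ and to $p_2$ both pass through $y$, and non-branching gives

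$$|d(y,p_1)-d(y,p_2)|=d(p_1,p_2). \tag{5}$$

For strictly convex $\Gamma$ this contradicts equality in (4). This proves (b) in that case, and also (c).

For general $\Gamma$, let $p_1,p_2$ realize the diameter of $Q(\mu)$. Since $F_\mu(p_1)=F_\mu(p_2)$, both signs occur in (5). So there are $y_1,y_2\in\operatorname{supp}\mu$ with $p_1\in[y_1,p_2]$ and $p_2\in[p_1,y_2]$. By extension and non-branching, $[p_1,p_2]\subset[y_1,y_2]$. For any other $p\in Q(\mu)$, equation (5) for the pair $p,p_2$ gives $p\in[y_1,p_2]$ or $p_2\in[y_1,p]$. Maximality of $d(p_1,p_2)$ leaves only $p\in[p_1,p_2]$. As $F_\mu$ is convex, $Q(\mu)=[p_1,p_2]$.

*(a)$\Leftrightarrow$(d).* Write $d_y=d(\cdot,y)$. If the cut locus is empty and $J$ is a perpendicular Jacobi field vanishing at $y$, then $\operatorname{Hess}d_y(J)=J'$ along the geodesic.

Under (d) there are no conjugate points, so the exponential maps are diffeomorphisms. The formula then gives $\operatorname{Hess}d_y\ge0$, which implies (a).

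Under (a) geodesics extend, so the cut locus is empty and $N$ is simply connected without conjugate points. Let $y$ lie strictly between $q$ and $y'$. The function $d_y-d_{y'}$ is minimal at $q$, so $\operatorname{Hess}d_y\ge\operatorname{Hess}d_{y'}\ge0$ at $q$. Suppose $\operatorname{Hess}d_y(v,v)=0$ for a perpendicular $v\ne0$. Then both Hessians annihilate $v$. The Jacobi field with $J=v$ and $J'=0$ at $q$ therefore vanishes at both $y$ and $y'$, which is impossible. Hence $\operatorname{Hess}d_y$ is positive definite on the orthogonal complement of $\nabla d_y$, which gives (d). $\square$

The lower bounds use Assouad's method [26]. The passage from ties to slow rates follows an idea of [14, 15].

**Lemma 5** *Let A2 hold. Let $\nu$ be a probability measure on $B$ and let $\nu_\theta=(1+\theta\chi)\nu$, where $|\chi|\le\frac12$ and $\int\chi\,d\nu=0$. Suppose that for some $\kappa>0$,*

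$$2V(\nu)-V(\nu_\theta)-V(\nu_{-\theta})\ge c|\theta|^\kappa\qquad\text{for }|\theta|\le1. \tag{6}$$

*Then $\mathcal E_l\ge c'\,l^{-\kappa\beta/(2\beta+m)}$, with either $H$ or $W_1$ in (3).*

**Proof:** Let $h=l^{-1/(2\beta+m)}$. By A2, a maximal $2h$-separated set $x_1,\dots,x_K$ in $M$ has $K\ge ch^{-m}$. For $\sigma\in\{\pm1\}^K$ let $\mu_x=\nu_{\theta_\sigma(x)}$, where

$$\theta_\sigma(x)=\eta\sum_j\sigma_j\big(h^\beta-d_M(x,x_j)^\beta\big)_+ .$$

Both distances between $\nu_\theta$ and $\nu_{\theta'}$ are at most $C|\theta-\theta'|$, so (3) holds for a small constant $\eta$.

We have $\mathrm{KL}(\nu_\theta,\nu_{-\theta})\le2\theta^2$. So the laws of the sample for two sign vectors differing in one place have divergence at most $C\eta^2lh^{m+2\beta}=C\eta^2$. For small $\eta$ their total variation distance is at most $\frac12$.

Since $F_{\nu_\theta}+F_{\nu_{-\theta}}=2F_\nu$, the excess risks of any prediction under $\nu_\theta$ and $\nu_{-\theta}$ sum to at least $c|\theta|^\kappa$ by (6). Thus the contributions of $B(x_j,h/2)$ to the excess risk under the two values of $\sigma_j$ sum to at least $ch^{m+\kappa\beta}$. Averaging over $\sigma$, using the bound on the total variation, and summing over $j$ gives $\mathcal E_l\ge cKh^{m+\kappa\beta}\ge c'h^{\kappa\beta}$. $\square$

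**Proof of Theorem 3** Write $f(q,y)=\Gamma(d(q,y))$.

*Lower bounds.* For (i), let $\nu$ be uniform on two points of $B$ at distance $2t>0$, with $\chi=\pm\frac12$. Then $V(\nu)=\Gamma(t)$. Moving a signed distance $u$ from the midpoint along a geodesic shows

$$V(\nu_\theta)\le\Gamma(t)-\tfrac12\theta u\,\Gamma'(t)+Cu^2\qquad\text{for }|u|\le t .$$

Taking $u$ to be a small multiple of $\theta$ gives (6) with $\kappa=2$.

For (ii), Theorem 1 provides a tie $\nu$ with minimizers $p_1,p_2$ and atom $y_0$. Let $B$ contain its support, and put $\nu_\theta=\nu+c_0\theta(\delta_{y_0}-\nu)$ with $c_0=\nu(\{y_0\})/2$. Evaluating $F_{\nu_\theta}$ at one of $p_1,p_2$ and $F_{\nu_{-\theta}}$ at the other gives

$$V(\nu_\theta)+V(\nu_{-\theta})\le2V(\nu)-c_0|\theta|\,|f(p_1,y_0)-f(p_2,y_0)| .$$

This is (6) with $\kappa=1$.

*The weights.* Fix $x$ and let $e(q)=F_{\mu_x}(q)-V(\mu_x)$. All minimizers lie in $B'=B(o,2\rho)$, and $f$ is bounded and Lipschitz on $B'\times B$. Put

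$$w_i=k(d_M(x,X_i)/h),\qquad S=\sum_iw_i,\qquad \omega_i=w_i/S,\qquad \hat F=\sum_i\omega_if(\cdot,Y_i).$$

By A2, $\mathbb Ew_1\ge ch^m$. Summation over annuli of width $h$ gives $\mathbb E[w_1d_M(x,X_1)^{2\beta}]\le Ch^{m+2\beta}$.

By Chebyshev's inequality, the event $\mathcal A=\{S\ge\frac l2\mathbb Ew_1\}$ fails with probability at most $C/(lh^m)$. Its complement is therefore negligible in all bounds below. Moreover,

$$1_{\mathcal A}\sum_i\omega_i^2\le\frac C{lh^m},\qquad\mathbb E\Big[1_{\mathcal A}\sum_i\omega_i\,d_M(x,X_i)^{2\beta}\Big]\le Ch^{2\beta}. \tag{7}$$

We now condition on inputs in $\mathcal A$ and write $\mathbb E'$ for the conditional expectation. Note that $W_1\le CH$ for measures on $B$.

*Upper bound in (ii).* We have $e(\phi_l(x))\le2\sup_{B'}|\hat F-F_{\mu_x}|$. The bias satisfies

$$\sup_{B'}|\mathbb E'\hat F-F_{\mu_x}|\le C\sum_i\omega_iW_1(\mu_{X_i},\mu_x).$$

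By Hoeffding's inequality, $\hat F-\mathbb E'\hat F$ has sub-Gaussian increments with respect to $C(\sum\omega_i^2)^{1/2}d$. Dudley's entropy bound and A2 then give

$$\mathbb E'\sup_{B'}|\hat F-\mathbb E'\hat F|\le C\Big(\sum_i\omega_i^2\Big)^{1/2}.$$

With (7) we obtain $\mathbb E\,e(\phi_l(x))\le C(h^\beta+(lh^m)^{-1/2})$. Only the $W_1$ form of (3) was used.

*Upper bound in (i).* Let $q^*\in Q(\mu_x)$, $q\in B'$ and $g_q=f(q,\cdot)-f(q^*,\cdot)$. Take $z$ from (1) for the pair $q,q^*$. Since $\Gamma''\ge c$ on $[0,3\rho]$,

$$2f(z,y)\le f(q,y)+f(q^*,y)-c\,\big(d(q,y)-d(q^*,y)\big)^2\qquad\text{for }y\in B.$$

Integrating and using $F_{\mu_x}(z)\ge V(\mu_x)$ gives $\int g_q^2\,d\mu_x\le Ce(q)$. With $H_i=H(\mu_{X_i},\mu_x)$, the Cauchy–Schwarz inequality yields

$$\Big|\int g_q\,d(\mu_{X_i}-\mu_x)\Big|\le2H_i\Big(\int g_q^2\,d\mu_x\Big)^{1/2}+CH_i^2\le\tfrac12e(q)+CH_i^2,$$

and also $\int g_q^2\,d\mu_{X_i}\le C(e(q)+H_i^2)$. Using $\exp(-u)\le1-u+u^2$ for $|u|\le1$, we find a constant $\lambda_0>0$ such that

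$$\mathbb E'\exp(-\lambda g_q(Y_i))\le\exp\big(-\tfrac14\lambda e(q)+C\lambda H_i^2\big)\qquad\text{for }0\le\lambda\le\lambda_0 .$$

Apply this with $\lambda=\lambda_0w_i/k_1$ and multiply over $i$. With $\Lambda=\lambda_0S/k_1\ge clh^m$, we get $\mathbb E'\exp(\Lambda Z_q)\le1$, where

$$Z_q=\tfrac14e(q)-\sum_i\omega_ig_q(Y_i)-C\sum_i\omega_iH_i^2 .$$

The process $Z_q$ is Lipschitz in $q$, and $B'$ has a $1/l$-net of size polynomial in $l$. Hence $\mathbb E'\sup_{B'}Z_q\le C\log l/\Lambda+C/l$. At $q=\phi_l(x)$ we have $\sum_i\omega_ig_q(Y_i)\le0$. Together with (7) this gives

$$\mathbb E\,e(\phi_l(x))\le C\Big(h^{2\beta}+\frac{\log l}{lh^m}\Big).$$

*Part (iii).* The characterization is Theorem 2, so only the upper bound in the convex Riemannian case remains. The cut locus is empty and $\Gamma'(0)=0$, so $f$ is $C^2$ on $N\times N$. Its Hessian in $q$ equals

$$\Gamma''(d_y)\,\nabla d_y\otimes\nabla d_y+\Gamma'(d_y)\operatorname{Hess}d_y$$

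for $q\neq y$, and $\Gamma''(0)$ times the metric for $q=y$. It is positive definite by the last part of the proof of Theorem 2. By compactness its eigenvalues on $B'\times B$ lie in an interval $[c,C]$. As $B'$ is geodesically convex,

$$e(\phi_l(x))\le C\,d(\phi_l(x),q^*)^2\le C\,|\nabla\hat F(q^*)|^2 .$$

The vectors $\nabla_qf(q^*,Y_i)\in T_{q^*}N$ are bounded and conditionally independent. Their means have norm at most $CW_1(\mu_{X_i},\mu_x)$, because $\nabla F_{\mu_x}(q^*)=0$ and $\nabla_qf$ is Lipschitz in $y$. By (7),

$$\mathbb E\,e(\phi_l(x))\le C\big(h^{2\beta}+(lh^m)^{-1}\big).$$

Inserting the stated bandwidths completes the proof. $\square$

**Proof of Corollary 1** We claim that there are probability measures $\nu^1,\dots,\nu^n$ with smooth positive densities, a mixture $\nu=\sum_iw_i\nu^i$ with all $w_i>0$, and $p_1,p_2\in Q(\nu)$ such that $F_{\nu^1}(p_1)\ne F_{\nu^1}(p_2)$.

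Otherwise the proof of Lemma 1 applies with $F_{\nu^i}$ in place of $\Gamma(d(\cdot,y_i))$. For any $p_1,\dots,p_r$ it gives a point $z$ with $F_\mu(z)\le\frac1r\sum_jF_\mu(p_j)$ for all $\mu$ with smooth positive density. Approximating point masses shows that $z$ is a Jensen point. By Lemma 3, $N$ would then be unbounded. This proves the claim.

Now put $\nu_\theta=\nu+\frac12w_1\theta(\nu^1-\nu)$. As in the lower bound of (ii), inequality (6) holds with $\kappa=1$. For $\beta=1$, the joint densities constructed in Lemma 5 are uniformly bounded above and below and uniformly Lipschitz in $x$. $\square$
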